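# Exact Teaching via Finitely Many Demonstrations: A Curriculum and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations a teacher needs to bring a gradient-based imitation learner to a target policy. For the linear Maximum Causal Entropy Inverse Reinforcement Learning (MaxEnt-IRL) learner, existing guarantees give accuracy $\epsilon$ after $O(\log\frac1\epsilon)$ demonstrations, under a richness assumption. We remove both this assumption and the dependence on $\epsilon$ in every communicating MDP: for learning rates below an explicit threshold, an explicit number of demonstrations teaches the target *exactly*. The teacher needs neither the learner's features nor the scale of its learning rate. For arbitrary finite MDPs we prove a dichotomy, decided by one subspace of the feature space. In the first case, every target can be taught exactly at small learning rates, and we determine the asymptotically optimal number of demonstrations. In the second, almost every target requires $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ demonstrations. We also prove exact teaching for Cross-Entropy Behavioral Cloning (CrossEnt-BC) and for nonlinear learners.

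## 1 Introduction

An imitation learner builds its policy from examples of behavior. It may fit a reward that explains the examples, as in MaxEnt-IRL [1], or fit the actions directly, as in behavioral cloning. When a cooperative teacher selects the examples, the basic question is how few demonstrations suffice.

For learners that take one gradient step per demonstration, the available answers are logarithmic in the accuracy. Kamalaruban et al. [2] gave an $O(\log\frac1\epsilon)$ bound for a teacher who knows the learner's update. Yengera et al. [3, Theorem 2] state the same rate for a curriculum that only compares the teacher's and learner's policies. They leave convergence bounds for CrossEnt-BC and other learners open.

Our starting point is that a demonstration in this model is an infinite discounted trajectory. Its successive segments act on the learner at geometrically decreasing scales. The ever finer corrections that a greedy teacher would seek from new demonstrations can therefore be placed in the later segments of a fixed number of them. We obtain the following results.

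1. In every communicating MDP, the linear MaxEnt-IRL learner can be taught exactly with an explicit number of demonstrations (Theorem 1).
2. For every finite MDP and feature map, we characterize when all targets can be taught exactly at small learning rates. We find the optimal leading constant when they can, and prove a nearly logarithmic lower bound when they cannot (Theorem 2).
3. Both upper bounds are attainable by a teacher who observes only the learner's policies (Proposition 1).
4. Exact teaching extends to discounted CrossEnt-BC and to nonlinear rewards, without convexity (Theorem 3).

### 1.1 Comparison to Existing Guarantees for Teaching Sequential Learners

The analyses in [2, 3] follow iterative machine teaching [4]. They assume that some demonstration has a prescribed feature vector up to an error, and they tie this error and the learning rate to $\epsilon$. In Theorem 1, a condition on the transition graph replaces richness, and no hypothesis involves $\epsilon$. Our curriculum begins with the rule of [3] and adds a finishing phase. Section 3 explains why such a phase is needed.

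Exact teaching is known when the teacher can synthesize or rescale examples [5, 6]. It is also noted in [2] that an ideal feature vector would teach in one step, but need not come from a trajectory. We use only actual trajectories, whose feature vectors may form a Cantor set of measure zero.

Lessard et al. [5] formulate teaching as time-optimal control and approximate the number of examples by the optimal continuous time divided by the learning rate. Theorem 2 determines when that formula holds for exact teaching via demonstrations.

### 1.2 Additional Related Work on Teaching and on Our Techniques

**Machine teaching and curricula.** Batch teaching for IRL [7, 8] concerns learners that return a reward consistent with the data. Autocurricula [9] reduce the number of reasoning demonstrations by redesigning the learner. Here the learner's update is fixed. The idea of probing an unknown learner before teaching it appears in [10].

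**Techniques.** Sums of sufficiently many uniformly non-flat fractal sets have interior. Feng and Wu [11] prove this by a scale-by-scale construction, with a number of summands cubic in the inverse thickness. Our finishing phase is a counterpart for a nonlinear learning recursion and has a similar cubic count. For nonlinear images of Cantor sets, see [12].

We also draw on herding [13], geometrically decaying subgradient steps [14], and the replacement of randomization by deterministic discounted play [15]. The bracket argument in Lemma 5 is a standard tool of nonlinear control [16]. Dense reachability of linear systems with finitely many controls is studied in [17].

## 2 Formal Problem Setup

We use the model of [3], with parameter space $\mathbb R^d$ as in its proofs. Transitions may be stochastic.

**Environment.** The MDP has a finite state set $\mathcal S$, a nonempty finite action set at each state, transitions $\mathcal T$, discount $\gamma\in(0,1)$, and initial distribution $P_0$. Let $N$ be the number of state-action pairs.

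A *path* is a sequence $s_0,a_0,s_1,\dots$ of positive-probability transitions. A path of length $\ell$ ends at a state $s_\ell$. We discard states that are unreachable from the support of $P_0$. The MDP is *communicating* if every state can be reached from every other state.

**Teacher-learner interaction.** At time $t$ the teacher chooses a *demonstration* $\xi_t$, which is an infinite path with $P_0(s_0)>0$. The target policy below has full support, so these paths form the support of its trajectory distribution. As in [2, 3], the teacher may choose among them.

Let $\Phi\in\mathbb R^{N\times d}$ have the feature vectors $\phi(s,a)$ as rows. For a finite or infinite path $\xi$, put
$$\rho^\xi=\sum_\tau\gamma^\tau\mathbf 1_{(s_\tau,a_\tau)}\in\mathbb R^N,\qquad \mu^\xi=\Phi^\top\rho^\xi .$$
Let $\rho^\pi$ be the expectation of $\rho^\xi$ under a policy $\pi$. Set
$$L=\frac{\max_{s,a}\|\phi(s,a)\|}{1-\gamma},\qquad \Lambda=\frac{L^2}{1-\gamma}.$$

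**Learner model.** The soft-optimal policy for a reward $R\in\mathbb R^N$ is $\pi=\exp(Q-V)$, where $Q=R+\gamma\mathcal TV$ and $V(s)=\log\sum_ae^{Q(s,a)}$. Let $\pi_\theta$ be this policy for $R=\Phi\theta$. Write $\mu(\theta)=\Phi^\top\rho^{\pi_\theta}$, and let $H(\theta)=D\mu(\theta)$ be its Jacobian. The linear MaxEnt-IRL learner updates by
$$\theta_{t+1}=\theta_t+\eta_t\big(\mu^{\xi_t}-\mu(\theta_t)\big).\tag{1}$$

**Teaching objective.** The target is $\pi^E=\pi_{\theta^*}$. A sequence of $T$ demonstrations teaches it *exactly* if $\pi_{\theta_{T+1}}=\pi^E$. The value gap is then zero for every reward function.

Let $\mathcal Z=\{f-\gamma\mathcal Tf:f\in\mathbb R^{\mathcal S}\}\subseteq\mathbb R^N$ be the $|\mathcal S|$-dimensional space of shaping rewards [18]. Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$. Adding $f-\gamma\mathcal Tf$ to a reward adds $f$ to both $Q$ and $V$, so the policy does not change. Also $\log\pi=R-(V-\gamma\mathcal TV)$, which gives
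$$\Pi\log\pi=\Pi R.\tag{2}$$
Thus $\pi_\theta$ and $\Pi\Phi\theta$ determine each other.

We may assume that $d\ge1$ and that $\Pi\Phi$ is injective. Otherwise, project parameters and features onto $(\ker\Pi\Phi)^\perp$, which preserves (1) and all policies. Exact teaching now means $\theta_{T+1}=\theta^*$.

## 3 Curriculum Design using Discounted Segments

**Greedy rule and margins.** In the analysis of [3], ranking by the ratio of difficulty scores takes the form
$$\xi_t\in\arg\max_\xi\ \langle\theta^*-\theta_t,\mu^\xi\rangle.\tag{3}$$
Its progress is governed by the margin
$$\bar\kappa=\min_{\|v\|=1}\max_\xi\ \langle v,\mu^\xi-\mu(\theta^*)\rangle .$$
Let $\mu_s^*$ and $\kappa_s$ be the values of $\mu(\theta^*)$ and $\bar\kappa$ when $P_0$ is replaced by the point mass at $s$. Put $\kappa=\min_s\kappa_s$.

Averaging over $P_0$ gives $\kappa\le\bar\kappa$, and adding the inequalities for $v$ and $-v$ gives $\bar\kappa\le L$. Lemma 2 shows that $\bar\kappa>0$ always, and that $\kappa>0$ in communicating MDPs.

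By (5) below, rule (3) moves the learner by at least $\eta_t\bar\kappa$ whenever $\theta_t\ne\theta^*$. At a constant learning rate its steps do not shrink near the target, so we add a second phase.

**Finishing phase.** After $n$ greedy steps, the teacher plans $m$ demonstrations jointly. Let $F(z_1,\dots,z_m)$ be the result of the next $m$ updates (1), with vectors $z_j\in\mathbb R^d$ in place of $\mu^{\xi_{n+j}}$.

An unfinished demonstration is evaluated as if its remainder matched $\pi^E$ in expectation. For a prefix $\alpha$ of length $\ell$ ending at $s$, put
$$z(\alpha)=\mu^\alpha+\gamma^\ell\mu^*_s .$$
For the empty prefix, whose initial state is not yet chosen, put $z(\alpha)=\mu(\theta^*)$.

> **Algorithm 1: Exact curriculum with parameters $n,m,h$**
>
> 1. Provide $n$ demonstrations by rule (3).
> 2. Start with empty prefixes $\alpha_1,\dots,\alpha_m$.
> 3. In each planning round $k=0,1,\dots$, do the following for $j=1,\dots,m$:
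>    - Compute the predicted error $e=\theta^*-F(z(\alpha_1),\dots,z(\alpha_m))$.
>    - Among the infinite paths $\zeta$ that can follow $\alpha_j$, maximize $\langle e,\mu^\zeta\rangle$.
>    - Append the first $h$ steps of a maximizer to $\alpha_j$.
> 4. Provide the $m$ limiting paths in order.

Each maximization is a discounted dynamic program on the transition graph.

## 4 Theoretical Analysis of Exact Teaching

### 4.1 Analysis for the MaxEnt-IRL Learner in Communicating MDPs

**Theorem 1.** *Let the MDP be communicating, and let $\theta_1,\theta^*$ be arbitrary. Suppose that $\eta_t\in[\eta/r,\eta]$ for all $t$, where $r\ge1$ and*
$$m=\left\lceil\frac{256\,rL^3}{\gamma\kappa^3}\right\rceil,\qquad 0<\eta\le\frac{\kappa}{8mL\Lambda}.$$
*Let $h$ be the least integer with $\gamma^h\le\kappa/(8L)$, and let*
$$n=\left\lceil\frac{2r\|\theta^*-\theta_1\|}{\eta\kappa}\right\rceil .$$
*Then Algorithm 1 achieves $\theta_{T+1}=\theta^*$ with $T=n+m$ demonstrations.*

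Every exact teacher needs at least $\|\theta^*-\theta_1\|/(2\eta L)$ demonstrations, because each step has length at most $2\eta L$. The extra $m$ demonstrations do not depend on the initial distance.

The gain persists for finite trajectories. The updates are nonexpansive (Lemma 1), so cutting every planned demonstration after $\ell$ steps changes the final parameter by at most $T\eta L\gamma^\ell$. Hence **the same number $T$ of demonstrations achieves every accuracy $\epsilon$**, with trajectories of length $O(\log\frac1\epsilon)$ and $O(\log\frac1\epsilon)$ planning rounds.

### 4.2 Analysis for the MaxEnt-IRL Learner in General MDPs

A *loop* at $s$ is a path of positive length from $s$ to $s$. A *loop pair* consists of two loops $\alpha,\beta$ at the same state and of the same length. Its *loop vector* is $\mu^\alpha-\mu^\beta$.

**Definition 1.** The *teachable subspace* $U$ is the smallest subspace of $\mathbb R^d$ that contains all loop vectors and satisfies $H(\theta)U\subseteq U$ for every $\theta$.

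Loop vectors are the directions in which a demonstration can be adjusted at arbitrarily fine scales. The learner's own dynamics carries these adjustments into the rest of $U$. The subspace depends only on the MDP and the features.

For a constant learning rate $\eta$, let $T_\eta(\epsilon)$ be the least $T$ for which some sequence achieves $\|\theta_{T+1}-\theta^*\|\le\epsilon$, or $\infty$ if there is none. Let $M$ be the convex hull of the feature vectors of demonstrations, a compact set. Let $\sigma^*$ be the infimum of the durations of absolutely continuous curves from $\theta_1$ to $\theta^*$ that satisfy
$$\dot\vartheta+\mu(\vartheta)\in M\quad\text{almost everywhere}.\tag{4}$$

**Theorem 2.** *For every finite MDP and feature map, the following hold.*

*(a) Suppose $U=\mathbb R^d$. For all $\theta_1,\theta^*$, exact teaching is possible for all sufficiently small $\eta$, and*
$$\lim_{\eta\to0}\eta\,T_\eta(0)=\sigma^*\le\frac{\|\theta^*-\theta_1\|}{\bar\kappa}.$$
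*The limit of $\eta T_\eta(\epsilon_\eta)$ is also $\sigma^*$ for any tolerances $\epsilon_\eta\to0$.*

*(b) Suppose $U\ne\mathbb R^d$. For every $\eta>0$, every $\theta_1$, and almost every $\theta^*$, exact teaching is impossible and*
$$\liminf_{\epsilon\to0}\ T_\eta(\epsilon)\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\ \ge\ \frac{d-\dim U}{|\mathcal S|}.$$

In case (a), exactness costs nothing to leading order. In case (b), no teacher can improve on a logarithmic rate by more than a $\log\log$ factor.

The transition graph usually decides which case occurs. Call a loop *simple* if it repeats no state before returning to its start.

**Corollary 1.**

1. *If the MDP is communicating, then $U=\mathbb R^d$ for every feature map.*
2. *If some state has two distinct simple loops and $d\le N-|\mathcal S|$, then $U=\mathbb R^d$ for almost every $\Phi\in\mathbb R^{N\times d}$.*
3. *If no state has two distinct simple loops, then $U=\{0\}$ for every feature map.*

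The restriction on $d$ is already forced by injectivity of $\Pi\Phi$. Thus, for generic features, one branching cycle anywhere in the MDP allows exact teaching of the whole policy, including at states that are never revisited.

As in [3], the teacher can work from policies alone.

**Proposition 1.** *Suppose the teacher knows only the MDP, $\pi^E$, and the ratios $\eta_t/\eta_1$ (all equal to one for a constant rate), and observes the learner's policies. After at most $N$ probing demonstrations, it can predict the policy produced by any further sequence and evaluate every maximization in Algorithm 1.*

*By then providing a shortest exact sequence, it attains Theorem 1 with at most $N+\lceil4rNL/\kappa\rceil$ extra demonstrations. In Theorem 2(a), it teaches exactly with $(\sigma^*+o(1))/\eta$ demonstrations.*

### 4.3 Analysis for CrossEnt-BC and Nonlinear Learners

Let $\theta\mapsto R_\theta\in\mathbb R^N$ be $C^2$, and let $\pi_\theta$ be soft-optimal for $R_\theta$. The MaxEnt-IRL update becomes
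$$\theta_{t+1}=\theta_t+\eta\,(DR_{\theta_t})^\top\big(\rho^{\xi_t}-\rho^{\pi_{\theta_t}}\big).\tag{1'}$$

This includes CrossEnt-BC with any $C^2$ softmax scores and the loss $-\sum_\tau\gamma^\tau\log\pi_\theta(a_\tau|s_\tau)$. We discount the loss so that it is finite on infinite demonstrations. To see the inclusion, take $R_\theta=\log\pi_\theta$. Its soft-optimal policy is $\pi_\theta$, and $(DR_\theta)^\top\rho^{\pi_\theta}=0$, so (1') is the gradient step for this loss.

Call $\theta$ *regular* if $\Pi DR_\theta$ is injective. By (2), this says that the derivative of $\theta\mapsto\pi_\theta$ is injective.

**Theorem 3.** *Let the MDP be communicating, and let $\theta_1,\theta^*$ lie in the same connected component of the regular set. There are $\eta_0,C>0$ such that, for every $0<\eta\le\eta_0$, some sequence of $T\le C/\eta$ demonstrations brings learner (1') to $\theta_{T+1}=\theta^*$.*

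For linear CrossEnt-BC, discard the directions $v$ for which $\langle v,\phi(s,\cdot)\rangle$ is constant at every state. These affect neither the policy nor the updates. Every remaining parameter is regular, so the theorem applies to every initialization and target.

## 5 Discussion and Conclusions

The logarithmic dependence on accuracy in teaching via demonstrations can be removed in all communicating MDPs. For general MDPs and the linear MaxEnt-IRL learner, the teachable subspace decides whether this is possible. Fixed-horizon tasks that end in a single-action absorbing state fall on the negative side.

Our upper bounds require small learning rates, and only Theorem 1 gives an explicit threshold. Exactness uses infinite trajectories and exact arithmetic. Proposition 1 uses exact policy observations and bounds the number of demonstrations, not the computation. Theorem 3 assumes a known learner and excludes overparameterized networks. We leave open whether the $\log\log$ factor in Theorem 2(b) is necessary.

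## A List of Appendices

- Appendix B proves the results for the linear MaxEnt-IRL learner.
- Appendix C proves the result for CrossEnt-BC and nonlinear learners.

## B Proofs for the MaxEnt-IRL Learner

### B.1 Auxiliary Lemmas

**Lemma 1.** *The map $\mu$ is real analytic, and $H(\theta)=\Phi^\top\Sigma(\Phi\theta)\Phi$, where $\Sigma(R)$ is positive semidefinite with kernel $\mathcal Z$. Moreover, $0\preceq H\preceq\Lambda I$. In particular, (1) is nonexpansive in $\theta_t$ when $\eta_t\Lambda\le1$.*

*Proof.* Let $P^\pi$ be the state transition matrix of $\pi$. The soft Bellman equation has the invertible derivative $I-\gamma P^\pi$ with respect to $V$. By the implicit function theorem, $V$ is analytic in $R$. Differentiating along a reward direction $w$ gives
$$Q'=w+\gamma\mathcal TV',\qquad V'(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q'(s,a),$$
$$V''(s)=\operatorname{Var}_{a\sim\pi(\cdot|s)}Q'(s,a)+\gamma(P^\pi V'')(s).$$
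Thus $\sum_sP_0(s)V(s)$ has gradient $\rho^\pi$, and its Hessian $\Sigma$ satisfies
$$w^\top\Sigma w=\sum_s\nu(s)\operatorname{Var}_{a\sim\pi(\cdot|s)}Q'(s,a),\qquad\nu(s)=\sum_a\rho^\pi(s,a)>0.$$
This vanishes exactly when $Q'(s,a)=V'(s)$ everywhere, that is, when $w\in\mathcal Z$. For $w=\Phi v$ with $\|v\|=1$, we have $|Q'|\le L$. Since $\sum_s\nu(s)=1/(1-\gamma)$, the bound on $H$ follows. ∎

**Lemma 2.** *Let $w\in\mathbb R^N\setminus\mathcal Z$.*

*(a) For every full-support policy $\pi$, we have $\max_\xi\langle w,\rho^\xi-\rho^\pi\rangle>0$.*

*(b) If the MDP is communicating, some loop pair has $\langle w,\rho^\alpha-\rho^\beta\rangle\ne0$.*

*Proof.* No function $f$ satisfies $f(s)=w(s,a)+\gamma f(s')$ on all possible transitions, since averaging over $s'$ would give $w\in\mathcal Z$.

(a) Suppose that all demonstrations have the same return $\langle w,\rho^\xi\rangle$. Fixing a prefix that leads to $s$ shows that all infinite paths from $s$ have a common return $f(s)$. This $f$ satisfies the excluded identity. So the return is a nonconstant continuous function on the compact space of demonstrations. Every finite prefix has positive probability under $\pi$, so the maximum exceeds the mean.

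(b) Suppose that no such pair exists. Any two loops $\alpha,\beta$ at $s$ can be repeated to a common length, so their infinite repetitions $\alpha^\infty,\beta^\infty$ have a common return $f(s)$. Every possible transition $(s,a,s')$ begins some loop $\alpha$. Deleting the first step of $\alpha^\infty$ leaves the infinite repetition of a loop at $s'$. Again $f$ satisfies the excluded identity. ∎

Taking $w=\Phi v$ in (a) and using compactness of the unit sphere gives $\bar\kappa>0$. In a communicating MDP the same argument applies from every initial state, so $\kappa>0$.

**Lemma 3.** *Let $0<a\le b$ and $\omega>0$. If $\langle e,v\rangle\ge a\|e\|$ and $\|v\|\le b$, then*
$$\|e-\omega v\|\le\max\{\|e\|-\omega a/2,\ \omega b^2/a\}.$$
*After $n$ such steps with weights in $[\omega_-,\omega_+]$, the norm is at most $\max\{\|e\|-n\omega_-a/2,\ \omega_+b^2/a\}$.*

*Proof.* With $x=\|e\|$, the squared norm is at most $q(x)=x^2-2\omega ax+\omega^2b^2$. If $x\ge\omega b^2/a$, then $q(x)\le x^2-\omega ax\le(x-\omega a/2)^2$. On $[0,\omega b^2/a]$, the convex function $q$ is at most $(\omega b^2/a)^2$, since this holds at both endpoints. The last claim follows by induction. ∎

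By Lemma 1, $\langle\theta^*-\theta,\mu(\theta^*)-\mu(\theta)\rangle\ge0$. So rule (3) satisfies
$$\langle\theta^*-\theta_t,\ \mu^{\xi_t}-\mu(\theta_t)\rangle\ge\bar\kappa\|\theta^*-\theta_t\|.\tag{5}$$
Lemma 3 therefore applies to greedy steps with $b=2L$ and any $a\in(0,\bar\kappa]$.

For $0<\lambda\le\frac12$, define the Cantor set
$$C_\lambda=\Big\{\sum_{k\ge0}c_k\lambda^k:\ c_k=\pm1\Big\}\subseteq[-2,2].$$

**Lemma 4.** *(a) Given loop pairs $(\alpha_i,\beta_i)$ for $i\le d$, there are $\lambda\in(0,\frac12]$, vectors $\bar\rho_i\in\operatorname{conv}\{\rho^\xi\}$, and positive multiples $w_i$ of $\rho^{\alpha_i}-\rho^{\beta_i}$ with the following property. For every $x\in C_\lambda$, the vector $\bar\rho_i+xw_i$ equals $\rho^\xi$ for some demonstration $\xi$.*

*(b) Let $m\ge2/\lambda$ be an integer, and let $G:[-2,2]^{d\times m}\to\mathbb R^d$ be $C^1$. Writing $\mathbf e_i$ for the standard basis, suppose that*
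$$\|G(0)\|_\infty\le m,\qquad\Big\|\frac{\partial G}{\partial x_{ij}}-\mathbf e_i\Big\|_\infty\le\frac1{dm}\quad\text{everywhere, for all }i,j.$$
*Then $G$ has a zero in $C_\lambda^{d\times m}$.*

*Proof.* (a) Repeat the loops until all have a common length $\ell$ with $\lambda=\gamma^\ell\le\frac12$. This multiplies each difference by a positive number. Follow a fixed prefix, of length $\ell_i$, to the base state of pair $i$. Then, for $k=0,1,\dots$, traverse $\alpha_i$ if $c_k=1$ and $\beta_i$ if $c_k=-1$. The visitation vector has the form
$$\bar\rho_i+\Big(\sum_kc_k\lambda^k\Big)w_i,\qquad w_i=\tfrac12\gamma^{\ell_i}(\rho^{\alpha_i}-\rho^{\beta_i}).$$
Averaging over two opposite sign sequences gives $\bar\rho_i$.

(b) Start at $x^0=0$, and suppose $\|G(x^k)\|_\infty\le m\lambda^k$. Sums of $m$ signs take the values $-m,-m+2,\dots,m$. So we can choose signs $c_{ij}$ with
$$\Big|G_i(x^k)+\lambda^k\sum_jc_{ij}\Big|\le\lambda^k\quad\text{for every }i.$$
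Put $x^{k+1}=x^k+\lambda^kc$. Integrating the derivative along this segment gives $\|G(x^{k+1})\|_\infty\le2\lambda^k\le m\lambda^{k+1}$. The limit of $x^k$ is the required zero. ∎

Let $f_\xi(\theta)=\mu^\xi-\mu(\theta)$, a bounded analytic vector field. A *schedule* $p$ is a finite list of demonstrations with nonnegative durations. Let $\Psi_p$ be the diffeomorphism obtained by following their vector fields in order.

**Lemma 5.** *Suppose $U=\mathbb R^d$. For every $y\in\mathbb R^d$ and $\delta>0$, there are a schedule $p$ of duration at most $\delta$, initial segments $p_1,\dots,p_d$ of $p$, and loop vectors $b_1,\dots,b_d$ such that the vectors $D\Psi_{p_i}(y)^{-1}b_i$ form a basis.*

*Proof.* Write $[f,g]=Dg\,f-Df\,g$. Let $\mathcal F$ be the span of the fields
$$[f_{\xi_1},[\dots,[f_{\xi_k},b]\dots]],\qquad k\ge0,\tag{6}$$
where $b$ is a loop vector viewed as a constant field.

The differences $f_\xi-f_{\xi'}$ are constant, and they span $\mathbb R^d$ because $\bar\kappa>0$. Hence $\mathcal F$ is closed under all partial derivatives. Suppose $v$ is orthogonal to $\{g(y'):g\in\mathcal F\}$ at one point $y'$. Then every $\langle v,g\rangle$ has zero Taylor series there, and so vanishes identically. Consequently, $\{g(y'):g\in\mathcal F\}$ is a subspace $U'$ that does not depend on $y'$.

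For $g\in\mathcal F$, the field $Hg=[f_\xi,g]-Dg\,f_\xi$ takes values in $U'$. So $U'$ is invariant under every $H(y')$. It also contains the loop vectors, and therefore $U'=\mathbb R^d$.

For a schedule $q=((\xi_1,\sigma_1),\dots,(\xi_k,\sigma_k))$, the derivative $\partial_{\sigma_1}\cdots\partial_{\sigma_k}$ of $D\Psi_q(y')^{-1}b$ at zero is the value of (6) at $y'$. Hence, at every $y'$, the vectors $D\Psi_q(y')^{-1}b$ with $q$ of duration at most $\delta/d$ span $\mathbb R^d$.

Start with the empty schedule $p_0$. Suppose $i<d$ independent vectors have been chosen, with span $Z_i$, and let $y'=\Psi_{p_i}(y)$. Choose $q$ of duration at most $\delta/d$ and a loop vector $b_{i+1}$ with
$$D\Psi_q(y')^{-1}b_{i+1}\notin D\Psi_{p_i}(y)Z_i.$$
Append $q$ to $p_i$ to obtain $p_{i+1}$. By the chain rule, the new vector lies outside $Z_i$. Finally, take $p=p_d$. ∎

### B.2 Proof of Theorem 1

By (5) and Lemma 3, the greedy phase ends with $\|\theta^*-\theta_{n+1}\|\le4\eta L^2/\kappa$. Put $\lambda=\gamma^h$, so that
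$$\frac{\gamma\kappa}{8L}<\lambda\le\frac\kappa{8L}.$$

We have $\partial F/\partial z_j=\eta_{n+j}J_j$, where $J_j$ is a product of fewer than $m$ matrices $I-\eta_tH(\cdot)$. By Lemma 1, at every argument of $F$,
$$\|J_j\|\le1,\qquad\|J_j-I\|\le m\eta\Lambda\le\frac\kappa{8L}.\tag{7}$$

We claim that the predicted error before round $k$ satisfies
$$\|e\|\le8\eta\lambda^{k-1}L^2/\kappa.\tag{8}$$
Initially, all planned inputs equal $\mu(\theta^*)$. The corresponding updates are nonexpansive and fix $\theta^*$, so (8) holds for $k=0$.

Consider the extension of $\alpha_j$ in round $k$. Let $\bar\mu=\mu_s^*$ if this prefix ends at $s$, and let $\bar\mu=\mu(\theta^*)$ if it is empty. The maximizer $\zeta$ satisfies $\langle e,\mu^\zeta-\bar\mu\rangle\ge\kappa\|e\|$.

Let $\zeta'$ consist of the first $h$ steps of $\zeta$, ending at $s'$. The extension changes $z(\alpha_j)$ by $\lambda^ku$, where
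$$u=\mu^{\zeta'}+\lambda\mu^*_{s'}-\bar\mu,\qquad\|u\|\le2L,\qquad\|u-(\mu^\zeta-\bar\mu)\|\le2\lambda L\le\kappa/4 .$$
It therefore changes $F$ by $\eta_{n+j}\lambda^kv$, where $v=\bar Ju$ and $\bar J$ is the average of $J_j$ along a segment. By (7), $\|v\|\le2L$ and $\|v-u\|\le\kappa/4$. Hence $\langle e,v\rangle\ge\frac\kappa2\|e\|$.

Apply Lemma 3 to the $m$ extensions of this round, with $a=\kappa/2$ and $b=2L$. The error at the end of the round is at most
$$\max\Big\{\frac{8\eta\lambda^{k-1}L^2}{\kappa}-\frac{m\eta\lambda^k\kappa}{4r},\ \ \frac{8\eta\lambda^kL^2}\kappa\Big\}.$$
The first term is nonpositive because $m\ge32rL^2/(\lambda\kappa^2)$. This proves (8) for $k+1$.

Each prefix grows to a demonstration $\xi_{n+j}$, and $z(\alpha_j)\to\mu^{\xi_{n+j}}$. By (8) and continuity, $F(\mu^{\xi_{n+1}},\dots,\mu^{\xi_{n+m}})=\theta^*$. ∎

### B.3 Proof of Theorem 2(a)

**Finiteness of $\sigma^*$.** The set $M$ contains the ball of radius $\bar\kappa$ around $\mu(\theta^*)$. With $e=\theta^*-\vartheta$, use the input $\mu(\theta^*)+\bar\kappa e/\|e\|$ in (4). By monotonicity of $\mu$, the norm $\|e\|$ decreases at rate at least $\bar\kappa$. So $\sigma^*\le\|\theta^*-\theta_1\|/\bar\kappa$.

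**Lower bound.** Suppose $\eta T_\eta(\epsilon_\eta)\to\sigma<\infty$ along a sequence $\eta\to0$. Interpolate the optimal runs linearly with time step $\eta$. These curves are $2L$-Lipschitz, so a subsequence converges uniformly to a curve $\vartheta$ from $\theta_1$ to $\theta^*$ of duration $\sigma$. Since $M$ is convex and compact, (1) gives
$$\vartheta(\sigma'')-\vartheta(\sigma')+\int_{\sigma'}^{\sigma''}\mu(\vartheta)\ \in\ (\sigma''-\sigma')M\qquad(0\le\sigma'<\sigma''<\sigma).$$
Differentiating yields (4), so $\sigma\ge\sigma^*$.

Since $T_\eta(\epsilon)\le T_\eta(0)$, it remains to prove $\limsup_{\eta\to0}\eta T_\eta(0)\le\sigma^*$. Fix $\delta>0$.

**Step 1: a nearly optimal schedule.** Take a curve from $\theta_1$ to $\theta^*$ that satisfies (4) and has duration at most $\sigma^*+\delta$. Partition time into short intervals. On each interval, the average input is a finite convex combination of vectors $\mu^\xi$. Replace the input by these demonstrations, used for the corresponding fractions of the interval.

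The integrated inputs converge uniformly as the mesh tends to zero, and by Gronwall's inequality so do the curves. We obtain a schedule of the same duration that ends at a point $y$ within $\delta$ of $\theta^*$.

Append the schedule $p$ given by Lemma 5 at $y$. The total duration is at most $\sigma^*+2\delta$, and the endpoint is within $(1+2L)\delta$ of $\theta^*$. Apply Lemma 4(a) to the loop pairs from Lemma 5, and rescale $b_i$ so that $b_i=\Phi^\top w_i$. The vectors
$$v_i=D\Psi_p(y)\,D\Psi_{p_i}(y)^{-1}b_i$$
are the columns of an invertible matrix $B$.

**Step 2: adjustable demonstrations.** Fix an integer $m$, to be chosen independently of $\eta$. Replace each entry $(\xi,\sigma)$ of the schedule by $\lfloor\sigma/\eta\rfloor$ copies of $\xi$. At the end of each $p_i$, insert $m$ updates with inputs $\Phi^\top\bar\rho_i+x_{ij}b_i$, for $j=1,\dots,m$. Let $E_\eta(x)$ be the resulting parameter.

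Euler's method for a smooth vector field converges to the flow in $C^1$ on compact sets. Each inserted update tends to the identity in the same sense. Hence, uniformly for $x\in[-2,2]^{d\times m}$,
$$E_\eta(x)\to\Psi_p(y),\qquad\frac1\eta\frac{\partial E_\eta}{\partial x_{ij}}(x)\to v_i\qquad(\eta\to0).\tag{9}$$

**Step 3: greedy correction.** For small $\eta$, the point $E_\eta(0)$ is within $(2+2L)\delta$ of $\theta^*$. From this point, run rule (3) for $n=\lceil(4+4L)\delta/(\eta\bar\kappa)\rceil$ steps. Fix the demonstrations it selects, and let $g_\eta$ be the composition of their updates. By Lemma 3,
$$\|g_\eta(E_\eta(0))-\theta^*\|\le4\eta L^2/\bar\kappa.\tag{10}$$

Let $J_\eta=Dg_\eta(E_\eta(0))$. For $\eta\Lambda\le\frac12$, we have $\|J_\eta^{-1}\|\le e^{2n\eta\Lambda}\le C_1$, where $C_1$ depends on neither $m$ nor $\eta$.

By (9), $E_\eta(x)-E_\eta(0)=O(\eta)$ uniformly in $x$. By nonexpansiveness, the runs from these two points stay $O(\eta)$ apart. They lie in a fixed bounded set, on which $H$ is Lipschitz. Comparing the Jacobian products factor by factor gives
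$$\|Dg_\eta(E_\eta(x))-J_\eta\|\le n\eta\cdot O(\eta)=O(\eta).\tag{11}$$

**Step 4: reaching the target.** Define
$$G(x)=\eta^{-1}B^{-1}J_\eta^{-1}\big(g_\eta(E_\eta(x))-\theta^*\big).$$
By (10), $\|G(0)\|_\infty\le C_2:=4C_1\|B^{-1}\|L^2/\bar\kappa$. This constant does not depend on $m$, so we may fix $m\ge\max\{C_2,2/\lambda\}$.

By (9) and (11), $\partial G/\partial x_{ij}\to\mathbf e_i$ uniformly. For all small $\eta$, Lemma 4(b) gives a zero of $G$ in $C_\lambda^{d\times m}$. At this zero, Lemma 4(a) shows that every inserted input comes from a demonstration. The resulting sequence teaches exactly, and
$$\eta T_\eta(0)\le\sigma^*+2\delta+\eta dm+\eta n.$$
Let $\eta\to0$ and then $\delta\to0$. ∎

The construction also works from initial points $\theta_1+o(1)$, since (9) still holds.

### B.4 Proof of Theorem 2(b)

Let $P$ be the orthogonal projection onto $U^\perp$, and let $k=d-\dim U$. Since $PH(\theta)u=0$ for all $u\in U$, we have $P\mu(\theta)=P\mu(P\theta)$. So the projected parameter follows its own recursion,
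$$P\theta_{t+1}=P\theta_t+\eta\big(P\mu^{\xi_t}-P\mu(P\theta_t)\big).\tag{12}$$
Each step is $(1+\eta\Lambda)$-Lipschitz in $P\theta_t$.

**Counting inputs.** Decompose a path $\alpha$ of length $\ell$ as follows. Follow it to its last visit to its current state, take one more transition if the path has not ended, and repeat. This produces at most $|\mathcal S|$ blocks. Each consists of a possibly empty loop and at most one further transition.

Since $P$ annihilates loop vectors, the projected features of a loop depend only on its base state and length. Thus $P\mu^\alpha$ is determined by the base state, loop length and exit action of each block. It takes at most $(4N(\ell+1))^{|\mathcal S|}$ values.

**Covering reachable parameters.** Fix $0<c<k/|\mathcal S|$. For large integers $j$, put
$$T_j=\lfloor cj/\log j\rfloor,\qquad\ell_j=\lceil2j/\log(1/\gamma)\rceil .$$
In a run of at most $T_j$ steps, truncating all demonstrations to length $\ell_j$ changes the endpoint of (12) by at most
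$$T_j(1+\eta\Lambda)^{T_j}\eta Le^{-2j}\le e^{-j}$$
for large $j$. The number of endpoints of truncated runs is at most
$$(T_j+1)\big(4N(\ell_j+1)\big)^{|\mathcal S|T_j}=e^{(c|\mathcal S|+o(1))j}.$$

If $T_\eta(e^{-j})\le T_j$, then $P\theta^*$ lies within $2e^{-j}$ of one of these endpoints, which do not depend on $\theta^*$. The union of these balls has $k$-dimensional volume at most $e^{(c|\mathcal S|-k+o(1))j}$, and this is summable in $j$.

By the Borel–Cantelli lemma and Fubini's theorem, almost every $\theta^*$ satisfies $T_\eta(e^{-j})>T_j$ for all large $j$. Use monotonicity in $\epsilon$, and let $c$ increase to $k/|\mathcal S|$ along a sequence. This proves the lower bound, which also implies $T_\eta(0)=\infty$. ∎

### B.5 Proof of Corollary 1

*Part 1.* If $v$ is orthogonal to every loop vector, Lemma 2(b) gives $\Phi v\in\mathcal Z$, so $v=0$.

*Part 2.* For a simple loop $\alpha$ at $s$, the vector $\rho^{\alpha^\infty}$ determines $\alpha$: its support lists the state-action pairs, and the sizes of its entries give their order. Repeating two distinct simple loops to a common length therefore gives a loop pair with visitation difference $w\ne0$.

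Put $b=\Phi^\top w$ and $H_0=H(0)=\Phi^\top\Sigma(0)\Phi$. The determinant
$$\det[b,H_0b,\dots,H_0^{d-1}b]$$
is a polynomial in $\Phi$, and $U=\mathbb R^d$ wherever it is nonzero.

Since $\Sigma(0)$ has rank $N-|\mathcal S|\ge d$, almost every $\Phi$ has $H_0\succ0$ (equivalently, $\Pi\Phi$ is injective) and $b\ne0$. Multiply such a $\Phi$ on the right by $H_0^{-1/2}$, then by an orthogonal matrix that makes all coordinates of $b$ nonzero, and then by $\operatorname{diag}(1,\dots,d)$. The determinant becomes a nonzero multiple of a Vandermonde determinant with distinct nodes. The polynomial is therefore not identically zero, and its zero set is null.

*Part 3.* If a transition $(s,a,s')$ occurs in a loop, a shortest path from $s'$ back to $s$ completes it to a simple loop at $s$. So each state has at most one outgoing transition that occurs in loops. A loop is then determined by its base state and length, and all loop vectors vanish. ∎

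### B.6 Proof of Proposition 1

The teacher observes $y_t=\Pi\log\pi_{\theta_t}$. By (1) and (2),
$$y_{t+1}=y_t+\frac{\eta_t}{\eta_1}K\big(\rho^{\xi_t}-\rho^{\pi_{\theta_t}}\big),\qquad K=\eta_1\Pi\Phi\Phi^\top.\tag{13}$$
The policy $\pi_{\theta_t}$ is soft-optimal for the reward $y_t$, so $K$ is the only unknown in this recursion.

Let $X$ be the span of the differences $\rho^\xi-\rho^{\xi'}$ of demonstrations. For any policy $\pi$, the vectors $\rho^\xi-\rho^\pi$ span $X$, because $\rho^\pi\in\operatorname{conv}\{\rho^\xi\}$. In each probing step, the teacher chooses $\xi_t$ so that $\rho^{\xi_t}-\rho^{\pi_{\theta_t}}$ is independent of the earlier such vectors. After $\dim X\le N$ steps, it knows $K$ on $X$. It can then simulate (13) for all inputs in $\operatorname{conv}\{\rho^\xi\}$, including the planned inputs of Algorithm 1.

For the maximizations, let $\hat y=\Pi\Phi\hat\theta$ be a simulated state. Lemma 2(a) gives $X^\perp\subseteq\mathcal Z$, so $\mathcal Z^\perp\subseteq X$. Injectivity of $\Pi\Phi$ gives $\Phi^\top\mathcal Z^\perp=\mathbb R^d$. The teacher can therefore solve $Ku=\Pi\log\pi^E-\hat y$ for $u\in\mathcal Z^\perp$. Any solution satisfies $\eta_1\Phi^\top u=\theta^*-\hat\theta$.

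Two continuations $\zeta,\zeta'$ of the same prefix have $\rho^\zeta-\rho^{\zeta'}\in X$, and
$$\langle\theta^*-\hat\theta,\ \mu^\zeta-\mu^{\zeta'}\rangle=\langle u,\ K(\rho^\zeta-\rho^{\zeta'})\rangle .$$
The right side is known to the teacher.

Finally, probing moves the parameter by at most $2N\eta L$. The stated counts follow from Theorem 1 and the last sentence of Appendix B.3. ∎

## C Proofs for CrossEnt-BC and Nonlinear Learners

### C.1 Proof of Theorem 3

**Approaching the target.** In this appendix, write $f_\xi(\theta)=(DR_\theta)^\top(\rho^\xi-\rho^{\pi_\theta})$. The regular set is open, so it contains a curve from $\theta_1$ to $\theta^*$. Choose $\delta>0$ such that the closed $2\delta$-neighborhood $\mathcal K$ of this curve consists of regular points.

By Lemma 2(a), continuity and compactness, there are $0<a\le b$ such that, for all $\theta\in\mathcal K$ and all unit vectors $v$,
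$$\max_\xi\langle v,f_\xi(\theta)\rangle\ge a,\qquad\max_\xi\|f_\xi(\theta)\|\le b.$$

Choose points $y_0=\theta_1,\dots,y_q=\theta^*$ on the curve, with consecutive distances at most $\delta$. Let $\eta b^2/a\le\delta$. To move from near $y_{i-1}$ to near $y_i$, provide $\lceil4\delta/(\eta a)\rceil$ demonstrations, each maximizing $\langle y_i-\theta_t,f_\xi(\theta_t)\rangle$.

By induction and Lemma 3, this stage starts and stays within $2\delta$ of $y_i$, and ends within $\eta b^2/a$ of it. After $O(1/\eta)$ demonstrations, the learner is within $\eta b^2/a$ of $\theta^*$.

**Reaching the target.** By Lemma 2(b) and regularity, the vectors $(DR_{\theta^*})^\top(\rho^\alpha-\rho^\beta)$ over loop pairs span $\mathbb R^d$. Select $d$ pairs that give a basis, and apply Lemma 4(a). Let $B$ have the columns $v_i=(DR_{\theta^*})^\top w_i$. Fix an integer
$$m\ge\max\{2/\lambda,\ \|B^{-1}\|b^2/a\}.$$

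Perform $dm$ updates with the visitation vectors $\bar\rho_i+x_{ij}w_i$. At $x=0$ and for small $\eta$, these updates stay in $\mathcal K$, and each moves the parameter by at most $\eta b$. Follow them by $\lceil2dmb/a\rceil$ greedy demonstrations toward $\theta^*$, selected for $x=0$ and then held fixed. Let $E_\eta(x)$ be the final parameter. By Lemma 3,
$$\|E_\eta(0)-\theta^*\|\le\eta b^2/a.$$

This last block has a length that does not depend on $\eta$. Uniformly for $x\in[-2,2]^{d\times m}$, its iterates are within $O(\eta)$ of $\theta^*$, and each of its updates has Jacobian $I+O(\eta)$. Hence $\eta^{-1}\partial E_\eta/\partial x_{ij}\to v_i$ uniformly.

For small $\eta$, the map $G=\eta^{-1}B^{-1}(E_\eta-\theta^*)$ therefore satisfies the hypotheses of Lemma 4(b). Its zero in $C_\lambda^{d\times m}$ gives a sequence of actual demonstrations that ends at $\theta^*$ and has total length $O(1/\eta)$. ∎
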